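# Undirected Graph Reductions for Clique Components: Optimal Sampling and the Limits of Auxiliary Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

The cut function of a clique is a standard component in decomposable submodular minimization. Veldt, Benson, and Kleinberg approximated it on $k$ nodes to within $1+\varepsilon$ with only $O(k\varepsilon^{-1/2}\log\log\varepsilon^{-1})$ edges, using auxiliary nodes and directed edges, and asked how well sampling the clique would do. We determine what undirected reductions can achieve. A random regular sample with $O(k/\varepsilon)$ edges preserves the minimum with high probability, whatever the other nonnegative submodular components are. The dependence on $\varepsilon$ is quadratically better than for cut sparsifiers. We prove that no randomized undirected reduction does better, even with arbitrary weights and any number of auxiliary nodes. If all cuts must be preserved, undirected reductions need $\Omega(\min\{k^2,k/\varepsilon^2\})$ edges, and an analogous tight bound holds for every regular graph. Directed edges are therefore essential to the earlier result. Our lower bounds rest on a new stability theorem that removes the auxiliary nodes from an undirected network.

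## 1 Introduction

Decomposable submodular function minimization (DSFM) seeks a set $S\subseteq V$ minimizing a sum of simple submodular functions. A particularly common summand is the cut function of a clique, which serves as a region potential in image segmentation and as a hyperedge penalty in clustering. Separating these summands from the others gives the objective

$$F(S)=h(S)+\sum_{e\in E}c_e\,|S\cap e|\,|e\setminus S|,\tag{1}$$

where $E\subseteq 2^V$, each $c_e>0$, and $h$ is nonnegative and submodular. We write $F^*=\min_S F(S)$.

The SparseCard algorithm of Veldt, Benson, and Kleinberg [17] replaces a clique on $k$ nodes by a gadget with $O(k\varepsilon^{-1/2}\log\log\varepsilon^{-1})$ edges. An ordinary cut sparsifier needs order $k/\varepsilon^2$ edges. The gadget differs from a sparsifier in two ways: it has auxiliary nodes, and its edges are directed. It is natural to try to make it undirected, since many approximation algorithms for cuts and flows apply only to undirected graphs. The same authors also ask whether the simplest undirected reduction, uniformly sampling the edges of each clique, works well.

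This paper gives tight worst-case answers to both questions. For accuracies $\varepsilon\ge k^{-1/2}$, they are as follows.

- **Sampling beats the sparsification bound.** A random regular sample of degree $O(1/\varepsilon)$ preserves the minimum to within $1\pm\varepsilon$, although it distorts some cuts by order $\sqrt\varepsilon$.
- **Sampling is optimal among undirected reductions.** Every randomized undirected gadget with this guarantee has $\Omega(k/\varepsilon)$ edges.
- **Auxiliary nodes alone give no asymptotic saving.** Every undirected gadget that preserves all cuts has $\Omega(k/\varepsilon^2)$ edges.

We also determine the tradeoff with the failure probability, up to a factor $\log\varepsilon^{-1}$.

## 2 Background on Graph Reductions

Let $K$ be a set of $k$ *terminals*, and let $q(S)=|S|(k-|S|)$ be the clique function. An *undirected gadget* is an undirected graph $H$ with positive weights on a node set $K\cup\mathcal A$. It models the function

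$$f_H(S)=\min_{U\subseteq\mathcal A}\mathbf{cut}_H(S\cup U),\qquad S\subseteq K.$$

We call a nonnegative submodular function $h$ on $K$ a *context*. It represents the rest of the objective after the elements outside $K$ have been minimized out.

**Definition 1.** An *undirected $(\varepsilon,\delta)$-reduction* is a distribution over undirected gadgets such that, for every context $h$, with probability at least $1-\delta$,

$$|\min(h+f_H)-\min(h+q)|\le\varepsilon\min(h+q).\tag{2}$$

Let $M(k,\varepsilon,\delta)$ be the least $m$ for which such a distribution exists on gadgets with at most $m$ edges.

A context can force any chosen set $S$, so the case $\delta=0$ amounts to preserving all cuts.

The gadgets of [17] may also contain a source and a sink. These do not help here. Condition (2) for the contexts $|S|$ and $|K\setminus S|$ forces $f_H(\emptyset)=f_H(K)=0$. In an undirected graph, the source and sink are then disconnected from the terminals and from each other. Allowing them therefore changes $\delta$ by at most a factor of three. In particular, the classical simulation of a directed edge by three undirected edges is excluded, because it adds a constant to the objective and loses the multiplicative guarantee.

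**Previous lower bounds.** Without auxiliary nodes, $O(k/\varepsilon^2)$ edges preserve all cuts of any graph [4], and this order is necessary for the clique; see [1, 2] and the discussion in [7]. The counting bounds in [2, 6] apply to arbitrary representations. However, they only show that some graphs are hard, and they cannot apply to a graph with a short description. Indeed, the directed gadgets of [5, 17] beat them on the clique. We know of no earlier lower bound that separates undirected gadgets for the clique from those directed gadgets.

**Previous sampling results.** A single fixed cut can be estimated from a sketch of size $\tilde O(k/\varepsilon)$ [2], and degree-preserving sampling yields such a sketch as a subgraph [10]. Ding et al. [11] use this to find a global minimum cut, relying on there being only polynomially many nearly minimum cuts. That argument does not apply to (1), which can have exponentially many near-minimizers. Our upper bound is closer in spirit to resistance sparsifiers [10, 12], where the optimum of a quadratic objective is preserved more accurately than the objective itself.

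## 3 Sparse Reductions via Regular Sampling

Throughout, $c$, $C$, and the constants in asymptotic notation are positive and absolute, and $\varepsilon_0\le10^{-3}$ is a sufficiently small positive constant. Proofs are in the appendix.

### 3.1 Growth away from the minimum

Given a linear order on $K$, an *inversion* of $S$ is a pair $u\in S$, $v\notin S$ in which $v$ precedes $u$. Let $\operatorname{inv}(S)$ be the number of inversions. Our first lemma says that all good solutions of (1) are close to prefixes of fixed orders.

**Lemma 1.** *For every objective (1), each $e\in E$ has a linear order such that*

$$F(S)-F^*\ge\sum_{e\in E}c_e\operatorname{inv}_e(S\cap e)\qquad\text{for all }S\subseteq V.$$

The orders depend on $h$. They are used only in the analysis.

### 3.2 Sampling a clique

Draw $d$ independent uniform permutations $\pi_1,\dots,\pi_d$ of $K$. For each $j$ and each $v\in K$, add the edge $\{v,\pi_j(v)\}$ with weight $k/(2d)$. Discard loops and merge parallel edges. The resulting graph $H_d$ has at most $dk$ edges and no auxiliary nodes.

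By Lemma 1, we can afford an error that grows with the number of inversions:

$$|\mathbf{cut}_{H_d}(S)-q(S)|\le\tfrac12\operatorname{inv}(S)+\varepsilon q(S).\tag{3}$$

Call $S$ *lopsided* if $\min\{|S|,k-|S|\}<\varepsilon k/32$.

**Lemma 2.** *Fix an order on $K$, and let $0<\varepsilon\le1/10$ and $d\ge C/\varepsilon$.*

*(a) The probability that (3) fails for some set that is not lopsided is at most $Ck\exp(-c\varepsilon^2dk)$.*

*(b) The probability that (3) fails for some lopsided set is at most $2(\varepsilon k)^{-\varepsilon d/8}$.*

*(c) If $d\ge C\varepsilon^{-1}\ln\varepsilon^{-1}$, then with probability at least $1/2$, all lopsided sets satisfy (3) without the inversion term.*

The reason degree $1/\varepsilon$ suffices is that sets of a given size with $\nu$ inversions correspond to integer partitions of $\nu$. There are only $\exp(O(\sqrt\nu))$ of them. For sets that are not lopsided, the error of each differs too much from the error of the corresponding prefix with probability $\exp(-\Omega(\varepsilon d\sqrt\nu))$.

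**Theorem 3.** *In (1), let $\mu=\sum_e|e|$, let $0<\varepsilon,\delta\le1/10$, and set $d=\lceil C\varepsilon^{-1}\ln(\mu/\delta)\rceil$. Replace each clique with $|e|>d$ by a sample $H_d$ scaled by $c_e$, and call the new objective $\tilde F$. The cliques then use at most $d\mu$ edges in total. With probability at least $1-\delta$, we have $|\tilde F^*-F^*|\le\varepsilon F^*$, and every $(1+\varepsilon)$-approximate minimizer of $\tilde F$ is a $(1+8\varepsilon)$-approximate minimizer of $F$.*

The regularity of the sample matters. If edges are sampled independently with expected degree $d\ll k$, a singleton cut already has relative error of order $d^{-1/2}$.

## 4 Lower Bounds via Removal of Auxiliary Nodes

### 4.1 A stability theorem for undirected gadgets

Let $T$ be a uniformly random subset of $K$. Define the *excess* of an undirected gadget by

$$\Delta(H)=\mathbb E f_H(T)-\frac14\sum_{i\in K}f_H(\{i\}).$$

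A graph without auxiliary nodes has excess zero. We prove a robust converse: this single average controls the distance from an ordinary graph on every cut.

**Theorem 4.** *Let $H$ be an undirected gadget with $m$ edges and excess $\Delta$. Then $\Delta\ge0$, and there is a weighted graph $D$ on $K$ with at most $3m$ edges such that*

$$\mathbf{cut}_D(S)\le f_H(S)\le\mathbf{cut}_D(S)+544\Delta\qquad\text{for all }S\subseteq K.$$

*The weighted degrees of $D$ satisfy $\sum_i\big(f_H(\{i\})-\deg_D(i)\big)\le64\Delta$.*

The proof starts from the Lovász–Cherkassky multiflow [9, 14] and measures its paths in a metric defined by random minimum cuts. When the excess is small, most of the flow uses nearly shortest paths. Two such paths can meet only if they share a terminal, so few terminal pairs are joined. Nearly shortest paths also drive the flow-sparsifier lower bounds of Chen and Tan [8]. Our setting requires an additional rounding argument that shows the rest of the network is negligible for every cut.

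The inequality $\Delta\ge0$, which is immediate from [9, 14], also explains our focus on cliques. It forces distortion $\Omega(\sqrt k)$ and $\Omega(k^{0.1})$ on undirected gadgets for the square root and $x^{0.9}$ hyperedge penalties used in [17].

### 4.2 Preserving all cuts

**Theorem 5.** *Let $G$ be any simple $r$-regular graph on $K$, and let $0<\varepsilon\le\varepsilon_0$. Every undirected gadget satisfying $|f_H(S)-\mathbf{cut}_G(S)|\le\varepsilon\,\mathbf{cut}_G(S)$ for all $S$ has $\Omega(k\min\{r,\varepsilon^{-2}\})$ edges.*

Thus, for each regular graph, either the graph itself or its sparsifier from [4] is optimal among all undirected gadgets, up to a constant factor.

### 4.3 Preserving the minimum

**Theorem 6.** *Let $1/k\le\varepsilon\le\varepsilon_0$ and $0\le\delta\le\varepsilon_0$. Assume that $\delta\le\varepsilon$ or $\varepsilon\ge k^{-1/2}$, and set $L=\min\{k,\ln(1/\delta)\}$. Then*

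$$M(k,\varepsilon,\delta)=\Omega\Big(\min\Big\{k^2,\ \frac k\varepsilon+\frac L{\varepsilon^2}\Big\}\Big).$$

*This holds even if (2) is required only for contexts that are sums of unary terms.*

To see where $k/\varepsilon$ comes from, consider a graph of degree $d$ with the same weighted degrees as the clique. At a random cut, many nodes can gain about $k/\sqrt d$ by switching sides. Leave $\sqrt\varepsilon k$ random nodes free and fix the others. The sparse graph then gains about $k^2\sqrt{\varepsilon/d}$, while the clique gains only $O(\varepsilon k^2)$. Theorem 4 extends this argument to arbitrary undirected gadgets.

## 5 Optimal Reduction Size and Comparison

**Theorem 7.** *Under the hypotheses of Theorem 6:*

*(a) If $\varepsilon\ge k^{-0.99}$ and $\delta\ge k^{-100}$, then $M(k,\varepsilon,\delta)=\Theta(k/\varepsilon)$, and the sample $H_d$ attains this bound.*

*(b) $M(k,\varepsilon,0)=\Theta(\min\{k^2,k/\varepsilon^2\})$.*

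*(c) In general, $M(k,\varepsilon,\delta)=O(\min\{k^2,\ k\varepsilon^{-1}\ln\varepsilon^{-1}+L\varepsilon^{-2}\})$.*

**Table 1.** Edges for one clique component, for $k^{-1/2}\le\varepsilon\le\varepsilon_0$.

| Reduction | Preserves | Edges | Reference |
|---|---|---|---|
| Undirected, no auxiliary nodes | all cuts | $\Theta(k\varepsilon^{-2})$ | [1, 2, 4, 7] |
| Undirected, any auxiliary nodes | all cuts | $\Theta(k\varepsilon^{-2})$ | Theorem 7(b) |
| Undirected and randomized, with or without auxiliary nodes | the minimum, with probability $1-1/k$ | $\Theta(k\varepsilon^{-1})$ | Theorem 7(a) |
| Directed, auxiliary nodes | all cuts | $O(k\varepsilon^{-1/2}\log\log\varepsilon^{-1})$ | [17] |

At $\varepsilon=k^{-1/2}$, for example, deterministic undirected gadgets need order $k^2$ edges and randomized ones need order $k^{3/2}$. SparseCard uses $\tilde O(k^{5/4})$.

## 6 Conclusion and Discussion

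The clique gadget of [17] cannot be made undirected without a polynomial loss in $1/\varepsilon$. This remains true if the gadget is randomized and has to preserve only the minimum. Among undirected reductions, regular sampling is optimal.

Our lower bounds do not apply to directed gadgets, and we do not improve the runtime of SparseCard. The sampling question in [17] was posed as a practical one, and our answer concerns worst-case guarantees only. Outside cases (a) and (b) of Theorem 7, the upper and lower bounds can differ by a factor $\log\varepsilon^{-1}$. It would also be interesting to know how much asymmetry is needed to beat $k/\varepsilon^2$, for instance in gadgets where the two directions of each edge have comparable weights.

## A Proofs of the Sampling Results

### A.1 Growth away from the minimum

**Proof of Lemma 1.** Let $\varphi$ range over arrays with $\varphi^e_{uv}=-\varphi^e_{vu}\in[-1,1]$ for $e\in E$ and $u,v\in e$. For $x\in[0,1]^V$, define

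$$b_\varphi(x)=\sum_e c_e\sum_{\{u,v\}\subseteq e}\varphi^e_{uv}(x_u-x_v),\qquad \hat h(x)=\int_0^1h(\{v:x_v>\theta\})\,d\theta.$$

The Lovász extension $\hat h$ is continuous and convex [15]. The function $\hat h+\max_\varphi b_\varphi$ is the Lovász extension of $F$, so its minimum is $F^*$. By the minimax theorem, there is a single $\varphi$ such that $h(S)+b_\varphi(\mathbf 1_S)\ge F^*$ for all $S$.

View $\varphi^e$ as a flow on $e$. Cancelling a directed cycle of positive flow does not change $b_\varphi$, so we may assume that each $\varphi^e$ is acyclic. Order $e$ topologically, so that $\varphi^e_{uv}\ge0$ whenever $u$ precedes $v$. Then

$$F(S)-F^*\ge\sum_e c_e\sum_{u\in S\cap e,\ v\in e\setminus S}(1-\varphi^e_{uv}).$$

Every term of the inner sum is nonnegative, and each inversion contributes at least $1$. $\square$

### A.2 The error of a sampled clique

**Proof of Lemma 2.** Identify $K$ with $\{1,\dots,k\}$ in the given order. Complementing $S$ and reversing the order preserves both sides of (3). It therefore suffices to consider $1\le s=|S|\le k/2$ and double the failure probabilities.

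For $A,B\subseteq K$, set

$$N(A,B)=\sum_{j=1}^d|\pi_j(A)\cap B|,\qquad Z(A,B)=\frac kdN(A,B)-|A||B|.$$

Exactly $2(ds-N(S,S))$ sampled edges leave $S$, so $q(S)-\mathbf{cut}_{H_d}(S)=Z(S,S)$. Write $\nu=\operatorname{inv}(S)$ and $\Lambda=\nu+\varepsilon sk$. Since $q(S)\ge sk/2$, it is enough to show $|Z(S,S)|\le\Lambda/2$.

The variable $N=N(A,B)$ is a sum of independent hypergeometric variables. Its moment generating function is at most that of a binomial with the same mean [13, Theorem 4]. The Chernoff bounds give

$$\Pr[|Z(A,B)|\ge\lambda]\le2\exp\Big(-\frac d{3k}\min\Big\{\frac{\lambda^2}{|A||B|},\lambda\Big\}\Big),\qquad \Pr[N\ge a]\le\Big(\frac{\mathrm e\,\mathbb EN}{a}\Big)^a.\tag{4}$$

*Part (a).* Let $s\ge\varepsilon k/32$ and $P=\{1,\dots,s\}$. By (4), we have $|Z(P,P)|\le\varepsilon sk/4$ except with probability $2\exp(-c\varepsilon^2dk)$.

Now let $S\ne P$ and $t=|S\setminus P|$. Each pair in $(S\setminus P)\times(P\setminus S)$ is an inversion, so $t\le\min\{\sqrt\nu,s\}$. Since $Z$ is additive in each argument,

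$$Z(S,S)-Z(P,P)=Z(S\setminus P,S)-Z(P\setminus S,S)+Z(P,S\setminus P)-Z(P,P\setminus S).$$

Each term on the right has $|A||B|=ts$. Using $\Lambda^2\ge4\nu\varepsilon sk$, $\Lambda\ge\varepsilon sk$, and $s\ge\varepsilon k/32$, we obtain

$$\frac{\Lambda^2}{ts}\ge\max\{4\varepsilon k\sqrt\nu,\ \varepsilon^2k^2\},\qquad \Lambda\ge\max\Big\{\frac{\varepsilon k\sqrt\nu}3,\ \frac{\varepsilon^2k^2}{32}\Big\}.$$

By (4), all four terms are at most $\Lambda/16$ in absolute value, except with probability $8\exp(-c\varepsilon d\sqrt\nu-c\varepsilon^2dk)$. Together with the bound for $P$, this gives $|Z(S,S)|\le\Lambda/2$.

If $S=\{u_1<\dots<u_s\}$, the numbers $u_j-j$ are nonnegative, nondecreasing, and sum to $\nu$. For given $s$ and $\nu$, the number of sets is thus at most the number of partitions of $\nu$, which is at most $\exp(3\sqrt\nu)$ [3]. When $c\varepsilon d\ge4$, the union bound over $\nu\ge1$ is $O(\exp(-c\varepsilon^2dk))$. Summing over $s$ proves (a).

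*Part (b).* Let $s<\varepsilon k/32$. We always have $Z(S,S)\ge-s^2\ge-\varepsilon sk/2$, so only the upper tail matters. For $j\ge0$, put $\Lambda_j=2^j\varepsilon sk$ and $y=\Lambda_j/s^2\ge32$. Consider the sets with $\Lambda_j\le\Lambda<2\Lambda_j$.

The elements of such a set sum to $\nu+s(s+1)/2<2\Lambda_j$. There are at most $(2\Lambda_j)^s/s!$ ordered $s$-tuples of positive integers with such a sum. The number of sets is therefore at most

$$\frac{(2\Lambda_j)^s}{(s!)^2}\le(2\mathrm e^2y)^s\le y^{2s}.$$

Apply the second bound in (4) with $a=d\Lambda_j/(2k)\ge\varepsilon ds/2$. For every set of size $s$,

$$\Pr[Z(S,S)>\Lambda_j/2]\le(2\mathrm e/y)^a\le y^{-\varepsilon ds/4}.\tag{5}$$

If $\varepsilon d\ge16$, the whole class fails with probability at most $y^{-\varepsilon ds/8}$. In fact $2\mathrm e^2\le y/2$, so the count above has a spare factor of two, which absorbs the doubling for complements. Since $y^s\ge2^{j+s-1}\varepsilon k$, summing over $j\ge0$ and $s\ge1$ gives at most $2(\varepsilon k)^{-\varepsilon d/8}$.

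*Part (c).* Take $j=0$, so that $y=\varepsilon k/s$. Under the stronger assumption on $d$, the number of all sets of size $s$ is at most $(\mathrm ey/\varepsilon)^s\le y^{\varepsilon ds/8}$. By (5), the total failure probability is at most $2\sum_{s\ge1}32^{-2s}<1/2$. $\square$

### A.3 Guarantees for DSFM

**Proof of Theorem 3.** Fix the orders from Lemma 1, which do not depend on the samples. A sampled clique has $\varepsilon|e|>\varepsilon d\ge C$. By Lemma 2, it violates (3) with probability at most $\delta|e|/\mu$. Hence, with probability at least $1-\delta$, all cliques satisfy (3). Summing over the cliques and using Lemma 1 and $h\ge0$ gives

$$|\tilde F(S)-F(S)|\le\tfrac12(F(S)-F^*)+\varepsilon F(S)\qquad\text{for all }S.$$

Evaluating at a minimizer of $F$ shows that $\tilde F^*\le(1+\varepsilon)F^*$. For every $S$, we also have

$$\tilde F(S)\ge(\tfrac12-\varepsilon)F(S)+\tfrac12F^*\ge(1-\varepsilon)F^*.$$

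Finally, if $\tilde F(S)\le(1+\varepsilon)\tilde F^*$, these bounds give

$$F(S)\le\frac{2(1+\varepsilon)^2-1}{1-2\varepsilon}F^*\le(1+8\varepsilon)F^*.\qquad\square$$

## B Proofs of the Lower Bounds

### B.1 Removing auxiliary nodes

We use the fractional form of the Lovász–Cherkassky theorem. A *terminal path* is a simple path that joins two distinct terminals and has no terminal in its interior.

**Lemma B.1** ([9, 14]). *In any undirected gadget, the terminal paths can be assigned weights $\lambda_P\ge0$ with two properties. The total weight through each edge is at most the weight of that edge. The total weight of paths ending at each terminal $i$ equals $f_H(\{i\})$.*

**Proof of Theorem 4.**

*A metric on the gadget.* For every $T\subseteq K$, fix a minimum cut $X_T$ with $X_T\cap K=T$. Draw $T$ uniformly, and let $\phi_v=1$ if $v\in X_T$ and $\phi_v=-1$ otherwise. The signs of the terminals are independent and uniform. Define the pseudometric

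$$\ell(u,v)=\mathbb E|\phi_u-\phi_v|=1-\mathbb E\phi_u\phi_v.$$

Distinct terminals are at distance $1$, so each terminal path $P$ has length $1+\eta_P$ for some $\eta_P\ge0$.

Let $w_{uv}$ be the edge weights of $H$, and let $w'_{uv}\ge0$ be the part left unused by the paths of Lemma B.1. We have $\sum_{uv}w_{uv}\ell(u,v)=2\,\mathbb Ef_H(T)$ and $\sum_P\lambda_P=\frac12\sum_if_H(\{i\})$. Subtracting gives

$$\sum_P\lambda_P\eta_P+\sum_{uv}w'_{uv}\ell(u,v)=2\Delta.\tag{6}$$

In particular, $\Delta\ge0$.

Call $P$ *short* if $\eta_P\le1/16$, and *long* otherwise. Let $D_{ij}$ be the total weight of short paths between $i$ and $j$. Every path from $S$ to $K\setminus S$ crosses the cut $X_S$, so $\mathbf{cut}_D\le f_H$. By (6), long paths have total weight at most $32\Delta$. This proves the claim about degrees.

For a node $v$ and $I\subseteq K$, let $a_v(I)=\sum_{i\in I}(1-\ell(v,i))$. This equals $\mathbb E[\phi_v\sum_{i\in I}\phi_i]$, which is at most $\mathbb E|\sum_{i\in I}\phi_i|$. Therefore

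$$a_v(I)\le1\ \text{ if }|I|\le2,\qquad a_v(I)\le\tfrac32\ \text{ if }|I|\le4.\tag{7}$$

If $v$ lies on a terminal path $P$ from $i$ to $j$, the triangle inequality gives

$$a_v(\{i,j\})\ge1-\eta_P.\tag{8}$$

*The graph $D$ is sparse.* Two short paths through a common node must share an endpoint. Otherwise (8) would give $a_v(I)\ge15/8$ for their four endpoints, contradicting (7).

A family of at least four distinct, pairwise intersecting pairs has exactly one common element. Call an edge of $H$ *busy* if the short paths through it have at least four distinct endpoint pairs, and call the common terminal its *center*. Two busy edges that share a node have the same center, because the union of their families is still pairwise intersecting. A busy edge incident to a terminal $i$ has center $i$, because terminals are never interior nodes of a path.

A path between distinct terminals therefore contains an edge that is not busy. Charge each edge $ij$ of $D$ to such an edge on a short path from $i$ to $j$. Each edge of $H$ is charged at most three times.

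*The upper bound on $f_H$.* The bound is trivial for $S\in\{\emptyset,K\}$, so fix any other $S$. For $p\in\{1,2\}$, define

$$\psi_p(v)=\max_{I\subseteq S,\ 1\le|I|\le p}a_v(I)\ -\max_{J\subseteq K\setminus S,\ 1\le|J|\le p}a_v(J).$$

The function $\psi_p$ is $2p$-Lipschitz with respect to $\ell$. It equals $1$ on $S$ and $-1$ on $K\setminus S$.

Let $\psi=2\psi_1+\psi_2$, draw $\theta$ uniformly from $(-1/4,1/4)$, and set $X=\{v:\psi(v)>\theta\}$. Then $X\cap K=S$, and an edge $uv$ is cut with probability at most $2|\psi(u)-\psi(v)|\le16\ell(u,v)$. We bound the expected number of times that a path $P$ crosses this cut.

1. *$P$ is long.* The expectation is at most $16(1+\eta_P)\le272\eta_P$.

2. *$P$ is short and has both ends on one side,* say in $S$. Let $v$ be a node of $P$. By (8), the first maximum in $\psi_2(v)$ is at least $1-\eta_P$. By (7), the two maxima sum to at most $3/2$. Thus $\psi_2(v)\ge1/2-2\eta_P$. Similarly, the first maximum in $\psi_1(v)$ is at least $(1-\eta_P)/2$ and the two maxima sum to at most $1$, so $\psi_1(v)\ge-\eta_P$. Hence $\psi(v)\ge1/2-4\eta_P\ge1/4$, and $P$ never crosses the cut. The other side is symmetric.

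3. *$P$ is short and runs from $S$ to $K\setminus S$.* For each step $u\to v$, put
$$z_{uv}=\psi_1(v)-\psi_1(u)+2\ell(u,v)\ge0.$$
These numbers sum to $-2+2(1+\eta_P)=2\eta_P$. Since $\psi_2$ is $4$-Lipschitz, $\psi(v)-\psi(u)\le2z_{uv}$. The step therefore enters $X$ with probability at most $4z_{uv}$. The path leaves $X$ once more than it enters, so the expected number of crossings is at most $1+16\eta_P$.

Summing over the paths and the unused weights, and applying (6), we obtain

$$f_H(S)\le\mathbb E\,\mathbf{cut}_H(X)\le\mathbf{cut}_D(S)+272\cdot2\Delta.\qquad\square$$

### B.2 Fluctuations of cuts in sparse graphs

We identify a weighted graph with its adjacency matrix and write $\|D_i\|$ for the Euclidean norm of row $i$.

**Lemma B.2.** *Let $D$ be a graph on $K$ with at most $3dk$ edges, in which at least $3k/4$ nodes have weighted degree at least $r/2$. Then at least $k/2$ rows satisfy $\|D_i\|\ge r/(10\sqrt d)$. If $d\le r/96$ and $G$ is a simple unweighted graph, these rows also satisfy $\|D_i-G_i\|\ge r/(20\sqrt d)$.*

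**Proof.** At most $k/4$ nodes have more than $24d$ neighbors. So at least $k/2$ nodes have weighted degree at least $r/2$ and at most $24d$ neighbors. Take these rows. Over the neighbors of such a node, $D_{ij}$ sums to at least $r/2$. If $d\le r/96$, then $D_{ij}-G_{ij}$ sums to at least $r/2-24d\ge r/4$. Both claims follow from Cauchy–Schwarz. $\square$

Suppose $Y$ is a linear combination of independent symmetric variables $z_j$ with $\mathbb Ez_j^4\le3(\mathbb Ez_j^2)^2$. Then $\mathbb EY^4\le3(\mathbb EY^2)^2$, and the Paley–Zygmund inequality gives

$$\Pr\Big[Y\ge\sqrt{\mathbb EY^2/2}\Big]=\Pr\Big[Y\le-\sqrt{\mathbb EY^2/2}\Big]\ge\frac1{24}.\tag{9}$$

The next proof combines standard decoupling with the block argument of Montgomery-Smith [16].

**Lemma B.3.** *Let $Q$ be a symmetric $k\times k$ matrix with zero diagonal and at least $k/2$ rows of norm at least $\tau$. For a uniform set $S$ and any integer $1\le u\le k/96$,*

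$$\Pr\big[|\mathbf{cut}_Q(S)|\ge\tau\sqrt{ku}/80\big]\ge24^{-u}/192.$$

**Proof.** Let $x\in\{\pm1\}^K$ encode $S$, and let $B$ be an independent uniform set. Then

$$\mathbf{cut}_Q(S\triangle B)-\mathbf{cut}_Q(S)=\sum_{i\in B}x_iY_i,\qquad Y_i=\sum_{j\notin B}Q_{ij}x_j.$$

Call $i$ *large* if $i\in B$ and $|Y_i|\ge\tau/2$. These two events are independent, and $\mathbb EY_i^2=\|Q_i\|^2/2$. By (9), the expected number of large indices is at least $k/48$. Hence there are at least $k/96$ of them with probability at least $1/96$.

Condition on such a choice of $B$ and of the signs outside $B$. Split $B$ into $u$ blocks, each containing at least $k/(192u)$ large indices. By (9), each block independently contributes at least $\tau\sqrt{k/u}/40$ with probability at least $1/24$. If all blocks do, then one of the two cuts has absolute value at least $\tau\sqrt{ku}/80$. The claim follows because both $S$ and $S\triangle B$ are uniform. $\square$

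### B.3 Preserving all cuts

**Proof of Theorem 5.** We may assume $r\ge1$. Then no terminal is isolated, so $H$ has at least $k/2$ edges. This settles the case $k<96$. Otherwise, let $H$ have $dk$ edges. We are done unless $d\le r/96$.

Since $\mathbb E\,\mathbf{cut}_G(T)=kr/4$, the excess is at most $\varepsilon kr/2$. The graph $D$ from Theorem 4 therefore satisfies $|\mathbf{cut}_D(S)-\mathbf{cut}_G(S)|=O(\varepsilon kr)$ for every $S$. The degree bound in that theorem shows that only $O(\varepsilon k)$ nodes have weighted degree below $r/2$.

Apply Lemmas B.2 and B.3 to $Q=D-G$ with $u=\lfloor k/96\rfloor$. They give a set with $|\mathbf{cut}_Q(S)|=\Omega(kr/\sqrt d)$. Hence $d=\Omega(\varepsilon^{-2})$. $\square$

### B.4 Preserving the minimum

**Proof of Theorem 6.**

*Three random contexts.* Let $a=\lceil\sqrt\varepsilon k\rceil$. Let $b=1$ if $\delta\le\varepsilon$, and $b=\lceil\varepsilon k\rceil$ otherwise. Independently draw a uniform set $S$, a uniform set $A$ of size $a$, and a uniform set $B$ of size $b$. Consider

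$$h_1(T)=k|T\triangle S|,\qquad h_2(T)=k|(T\triangle S)\setminus A|,\qquad h_3(T)=k|T\setminus B|+(k-b)|B\setminus T|.$$

Say that a gadget *passes test $j$* if it satisfies (2) for $h_j$. By averaging, the reduction contains a gadget whose three failure probabilities sum to at most $3\delta$. Fix this gadget $H$.

Turn each terminal of $H$ into an auxiliary node, and attach a new terminal to it by an edge of weight $k$. The new gadget models

$$f(T)=\min_{T'}\big(f_H(T')+k|T\triangle T'|\big).$$

It passes the same tests, because each $h_j$ is $k$-Lipschitz in Hamming distance. Both $f$ and $q$ are $k$-Lipschitz as well, so test 1 compares $f(S)$ with $q(S)$. Test 2 compares their minima over the sets that agree with $S$ outside $A$. Also, $f(\{i\})\le k$ and $f\le k^2/2$.

Let $dk$ be the number of edges in the new gadget. We will show $d=\Omega(1/\varepsilon)$, so the $k$ added edges are negligible when $\varepsilon_0$ is small.

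*The excess is small.* We have $\min(h_3+q)=b(k-b)$. Since $f$ is subadditive, $\min(h_3+f)\le\sum_{i\in B}\min\{f(\{i\}),k-b\}$. Put

$$y_i=\max\{0,\ k-b-f(\{i\})\}/k\in[0,1],$$

and let $\bar y$ be the average of these numbers. Passing test 3 implies $\sum_{i\in B}y_i\le\varepsilon b$. Passing test 1 implies $f(S)\le(1+\varepsilon)k^2/4$. There are two cases.

- Suppose $\delta\le\varepsilon$. Then $\bar y\le\varepsilon+3\delta$ and $\mathbb Ef(S)\le(1+\varepsilon)k^2/4+3\delta k^2/2$.
- Suppose $\delta>\varepsilon\ge k^{-1/2}$. Then $\varepsilon b\ge1$. The variance of $\sum_{i\in B}y_i$ is at most its mean $b\bar y$. If $\bar y>16\varepsilon$, Chebyshev's inequality would let test 3 pass with probability at most $1/4$, which is a contradiction. By the Efron–Stein inequality, $\operatorname{Var}f(S)\le k^3/4$. So $f(S)$ is within $k^{3/2}\le\varepsilon k^2$ of its mean with probability at least $3/4$. It follows that $\mathbb Ef(S)\le(1+\varepsilon)k^2/4+\varepsilon k^2$.

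In both cases, using $b\le2\varepsilon k$,

$$\sum_i\big(k-f(\{i\})\big)\le18\varepsilon k^2,\qquad \mathbb Ef(S)\le k^2/4+2\varepsilon k^2.$$

The excess is thus at most $7\varepsilon k^2$. Theorem 4 gives a graph $D$ with at most $3dk$ edges and weighted degrees at most $k$, such that

$$0\le f-\mathbf{cut}_D\le O(\varepsilon k^2),\qquad\sum_i(k-\deg_D(i))=O(\varepsilon k^2).\tag{10}$$

In particular, Lemma B.2 applies with $r=k$.

*The term $k/\varepsilon$.* Let $\tau=k/(10\sqrt d)$, and let $x\in\{\pm1\}^K$ encode $S$. Moving node $i$ across the cut changes $\mathbf{cut}_D(S)$ by $x_i\sum_jD_{ij}x_j$. Let $W$ be the set of $i\in A$ for which this change is at most $-\tau/2$. Lemma B.2 and (9) give $\mathbb E|W|\ge a/48$. Hence $|W|\ge a/96$ with probability at least $1/96$.

The total weight $D(A)$ of edges inside $A$ has expectation at most $a^2/2$. By Markov's and Chebyshev's inequalities, each of the bounds

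$$D(A)\le200a^2,\qquad \big||S|-k/2\big|\le10\sqrt k$$

fails with probability at most $1/400$. Since $1/96>2/400+3\delta$, we can fix $S$ and $A$ that satisfy both bounds, have $|W|\ge a/96$, and pass tests 1 and 2.

Moving all of $W$ at once changes $\mathbf{cut}_D$ by at most the sum of the individual changes plus $2D(A)$. By (10) and test 1,

$$f(S\triangle W)\le k^2/4-\tau a/192+O(\varepsilon k^2).$$

Every set that agrees with $S$ outside $A$ has size within $10\sqrt k+a\le12\sqrt\varepsilon k$ of $k/2$. Its clique value is therefore at least $k^2/4-144\varepsilon k^2$. By test 2,

$$f(S\triangle W)\ge k^2/4-O(\varepsilon k^2).$$

Comparing the two bounds gives $\tau a=O(\varepsilon k^2)$, so $d=\Omega(1/\varepsilon)$.

*The term $L/\varepsilon^2$.* If $d>k/96$, the gadget has $\Omega(k^2)$ edges. If $L<96$, then $L/\varepsilon^2=O(k/\varepsilon)$. In both cases we are done.

Otherwise set $u=\lfloor L/96\rfloor$. Since $\delta\le\exp(-L)$, we have $24^{-u}/192>3\delta$. Apply Lemmas B.2 and B.3 to the difference between $D$ and the complete graph. They give a set $S$ that passes test 1 and satisfies

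$$|\mathbf{cut}_D(S)-q(S)|=\Omega\big(k\sqrt{ku/d}\big).$$

By (10) and test 1, the left side is $O(\varepsilon k^2)$. Hence $dk=\Omega(L/\varepsilon^2)$. $\square$

**Remark.** The bound also holds for gadgets as in Section 2 that promise only a good minimizer. Suppose that for every nonnegative submodular $h$ on a ground set containing $K$, with probability $1-\delta$, every minimizer of the reduced objective is a $(1+\varepsilon)$-approximation. Given a unary context $h(T)=\sum_{i\in T}\alpha_i+\sum_{i\notin T}\beta_i$ with $\alpha_i,\beta_i\ge0$, add an element $z$. Charge the terms $\beta_i$ only when $z$ is selected, and charge $\lambda$ when it is not. The result is submodular. In both objectives, the best solution without $z$ costs $\lambda$, and the best solution with $z$ has the old optimal cost. Taking $\lambda=(1\pm2\varepsilon)\min(h+q)$ gives (2) with parameters $(2\varepsilon,2\delta)$ whenever $\min(h+q)>0$. If this minimum is zero, it is attained at $\emptyset$ or $K$, and (2) holds automatically.

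### B.5 Optimal reduction size

**Proof of Theorem 7.** Theorem 6 gives the lower bounds. For the upper bounds, fix a context and take its order from Lemma 1. The proof of Theorem 3 shows that (3) for all sets implies (2).

For (a), take $d=\lceil C/\varepsilon\rceil$ with $C$ large. Since $\varepsilon k\ge k^{0.01}$, the failure probabilities in Lemma 2(a) and (b) sum to at most $k^{-100}$.

For (b), and for (c) when $L=k$, use either the clique or its cut sparsifier with $O(k/\varepsilon^2)$ edges [4].

For (c) when $L<k$, use either the clique or $H_d$ with

$$d=\big\lceil C\big(\varepsilon^{-1}\ln\varepsilon^{-1}+L/(\varepsilon^2k)\big)\big\rceil,$$

conditioned on the event in Lemma 2(c). This event does not depend on the context. Under the conditioning, lopsided sets never fail, and the probability in Lemma 2(a) at most doubles. Since $\varepsilon k\ln\varepsilon^{-1}\ge\ln k$, the failure probability is at most $\exp(-L)=\delta$ when $C$ is large enough. $\square$
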